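# A Limit Law for the Nash Equilibria of Energy-Efficient Power Control in Large Multi-Carrier CDMA Systems with Matched Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bits-per-Joule power control game of Meshkati, Chiang, Poor and Schwartz is studied for matched filter receivers with no limit on transmit power. The probability that this game has a pure Nash equilibrium was previously computed for two users and two carriers. Here the number of carriers $D$ is arbitrary but fixed, and the number of users grows with the processing gain at a load $\rho<1$. The fading is i.i.d., and its logarithm has a bounded continuous density. The limiting distribution of the number of equilibria is obtained, together with a central limit theorem for the numbers of users on the carriers. If $D=2$ or $\rho\ge1/2$, the probabilities of existence and uniqueness have closed-form limits, given by counts of forests and of acyclic digraphs. For other loads, explicit bounds on the existence probability and its light-load expansion are derived. With two Rayleigh-faded carriers, an equilibrium exists with limiting probability $1-\rho^2$. It is also shown that, for large processing gain, the best-response algorithm can cycle although an equilibrium exists, at every nontrivial system size not treated in the original paper. Deciding existence is NP-complete when $D$ is unrestricted.

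## I. Introduction

A battery-powered terminal must weigh the reliability of its transmissions against the energy they consume. In a code division multiple access (CDMA) uplink, its choice also affects every other terminal, so power control is naturally posed as a game. In [1], each user maximizes the number of bits it delivers per Joule. In [2], pricing is used to improve the resulting equilibrium.

In [3], Meshkati, Chiang, Poor and Schwartz extend this game to $K$ users and $D$ carriers with processing gain $N$. They show that a user does best by transmitting on its best carrier at a fixed signal-to-interference-plus-noise ratio (SINR) $\gamma^*$. For the matched filter, they give inequalities that decide whether each of the $D^K$ carrier assignments is a Nash equilibrium. The game may have no equilibrium, one, or several. They compute the probability of existence and the distribution of the users for $K=D=2$. For larger $K$, they give simulations and a binomial approximation for very large $N$. They also analyze a best-response algorithm for $K=2$ and for $(K,D)=(3,2)$, and assert that its convergence extends to all $K$ and $D$.

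Later work has mostly kept two users or changed the game. In [4], transmitter–receiver pairs are considered, with arguments written for two users and two carriers. In [5], simultaneous and hierarchical play are compared for two users on many carriers. In [6], arbitrarily many users are ordered in a hierarchy and placed on distinct carriers. In [7], channel selection with rate utilities is shown always to have an equilibrium. We know of no evaluation of the existence probability for the game of [3] when many users share each carrier.

Consider, then, a system in which $K$ is comparable to $N$. How likely is it that an equilibrium exists? How likely is it to be unique? How evenly are the users spread? Does the best-response algorithm find an equilibrium whenever there is one?

We address these questions for the matched filter without a power limit. For fixed $D$, i.i.d. fading as specified in Section IV, and $K\gamma^*/(DN)\to\rho<1$, we determine the limiting law of the number of equilibria and of the carrier occupancies. The limiting existence probability is bounded above by an explicit forest polynomial expression. For $\rho>0$, it equals this expression exactly when $D=2$ or $\rho\ge1/2$. In the other cases we obtain it as an expectation over finitely many Poisson variables, with explicit bounds, but not in closed form. The answer to the last question is negative.

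Several of our tools are borrowed. Conditioning on a planted solution is standard for random constraint problems [8]. The correspondence between degree sequences of orientations and forests is due to Stanley [9] (see also [10]). Our lower bound uses a potential of Rosenthal's type [11] and least supporting prices, as in the assignment game [12]. Proposition 1 adapts the argument by which Bogomolnaia and Moulin [13] prove uniqueness of competitive congestion profiles.

Section II describes the game, and Section III compares its equilibria. Section IV contains the main results, which are specialized to two carriers in Section V. Section VI concerns algorithms. Numerical values and conclusions are given in Sections VII and VIII.

## II. The Non-Cooperative Power Control Game

There are $K$ users and $D\ge2$ carriers. User $k$ has channel gain $h_{k\ell}>0$ on carrier $\ell$ and chooses powers $p_{k\ell}\ge0$. As in [3], the matched filter SINR is modeled as

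$$\gamma_{k\ell}=\hat h_{k\ell}\,p_{k\ell},\qquad \hat h_{k\ell}=\frac{h_{k\ell}}{\sigma^2+\frac1N\sum_{j\ne k}p_{j\ell}h_{j\ell}}. \tag{1}$$

We call $\hat h_{k\ell}$ the effective gain. Up to a constant factor, the utility of user $k$ is $\sum_\ell f(\gamma_{k\ell})/\sum_\ell p_{k\ell}$, and it is zero for a silent user. We assume that $f(0)=0$ and that $f(\gamma)/\gamma$ attains a positive maximum at a unique point $\gamma^*>0$. This holds for the sigmoidal efficiency functions of [3].

Throughout, equilibria are pure and the powers have no upper limit. This is the setting of the simulations in [3], and it is implicit in Propositions 2 and 3 there.

Since $f(\gamma)\le\gamma f(\gamma^*)/\gamma^*$, the utility is at most $(f(\gamma^*)/\gamma^*)\max_\ell\hat h_{k\ell}$. Equality holds exactly when the user transmits on a nonempty set of carriers of largest effective gain, with SINR $\gamma^*$ on each. This is [3, Prop. 1], with ties included.

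## III. Nash Equilibria of the Game

Define

$$\beta=\frac{\gamma^*}{N},\qquad c=1+\frac1\beta,\qquad \Theta_m=\frac1{1-(m-1)\beta}.$$

Suppose that $m$ users transmit on carrier $\ell$, all with SINR $\gamma^*$. Solving (1) shows that $m<c$ and that each has received power $\gamma^*\sigma^2\Theta_m$. Hence

$$\sigma^2\hat h_{k\ell}=\begin{cases}h_{k\ell}/\Theta_m,&\text{if $k$ transmits on $\ell$},\\ h_{k\ell}/((1+\beta)\Theta_m),&\text{otherwise}.\end{cases} \tag{2}$$

Put $\phi(m)=-\ln(1-m/c)=\ln(\Theta_m/\Theta_0)$ for $0\le m<c$, and $\phi(m)=\infty$ for $m\ge c$. Let $\epsilon=\phi(1)=\ln(1+\beta)$. By strict convexity, $\phi(m+1)-\phi(m)\ge\epsilon$, with equality only at $m=0$.

An *assignment* $\mathbf a$ places each user $k$ on one carrier $a_k$. Its *occupancy* $\mathbf n$ lists the numbers of users on the carriers. By (2), $\mathbf a$ is an equilibrium if and only if all $n_j<c$ and

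$$t_{kj}:=\frac{\ln(h_{ka_k}/h_{kj})-\phi(n_{a_k})+\phi(n_j)}{\epsilon}\ \ge\ -1\quad\text{for all $k$ and all $j\ne a_k$}. \tag{3}$$

This restates the condition of [3, Prop. 2]. We call $t_{kj}$ the *margin* of user $k$ toward carrier $j$.

**Proposition 1:** Let $\mathbf a$ and $\mathbf a'$ be equilibrium assignments for the same gains, with occupancies $\mathbf n$ and $\mathbf n'$. Then $|n'_j-n_j|\le2D-3$ for all $j$. Moreover, $\mathbf n'=\mathbf n$ if $D=2$ and $K\ge2$, or if $n_j\ge c/2$ for all $j$.

*Proof:* Let $\delta_j=\phi(n'_j)-\phi(n_j)$. Draw an arc $i\to j$ for each user with $a_k=i\ne j=a'_k$. Adding that user's two inequalities (3) gives $\delta_j-\delta_i\le2\epsilon$ along its arc.

Suppose $n'_j>n_j$. No arc enters the set of carriers from which $j$ can be reached, so the total occupancy of this set does not increase. The set therefore contains a carrier $i$ with $n'_i<n_i$. Summing along a simple path from $i$ to $j$ gives

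$$\epsilon(n'_j-n_j+1)\le\delta_j-\delta_i\le2(D-1)\epsilon .$$

Exchanging the two assignments completes the first claim. For $D=2$, equality must hold throughout. This forces $n'_j=1$ and $n'_i=0$, so $K=1$.

Finally, suppose that all $n_j\ge c/2$ and $\mathbf n'\ne\mathbf n$. Some arc $i\to j$ has $n'_i\le n_i$ and $n'_j>n_j$. Then $1<c-n_j\le c/2$, and

$$\delta_j-\delta_i\ge-\ln\Big(1-\frac1{c-n_j}\Big)\ge-\ln\Big(1-\frac2c\Big)>2\epsilon,$$

a contradiction. □

## IV. Existence and Uniqueness of Nash Equilibrium

We make two assumptions in this section.

- **(A1)** $h_{k\ell}=\bar h_k e^{x_{k\ell}}$. The path gains $\bar h_k>0$ are arbitrary. The $x_{k\ell}$ are i.i.d. with a fixed bounded continuous density $g$ and distribution function $G$.
- **(A2)** $D$ is fixed, $K\to\infty$, and $K\gamma^*/(DN)\to\rho\in[0,1)$.

If the limit $\rho$ exceeded one, the requirement $n_j<c$ would eventually rule out every equilibrium.

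By (2), a user can transmit on two carriers at equilibrium only if the ratio of its two gains lies in a finite set. Under (A1), therefore, all equilibria are almost surely assignments. Let $Z$ be their number. Define

$$\eta=D^2\!\int g^2G^{D-2}\,dx,\quad \lambda=\frac{\eta\rho}{D},\quad s=\frac1{1-\rho},\quad J=1+\frac{\eta\rho}{1-\rho},\quad \kappa=\frac{e^{D(D-1)\lambda}}{J^{D-1}} .$$

For Rayleigh fading, the integral is $\int_0^\infty he^{-2h}(1-e^{-h})^{D-2}dh$. Multiplied by $D(D-1)$, this is the mean of the second largest of $D$ independent unit exponentials. In that case,

$$\eta=\frac D{D-1}\sum_{m=2}^D\frac1m. \tag{4}$$

The limit of $Z$ is described by a random directed multigraph on the carriers, whose arcs stand for users with small margins. Let $T=4Ds$. For each ordered pair $(i,j)$ of distinct carriers, take an independent Poisson process of rate $\lambda$ on $[-1,T]$. For each of its points $t$, draw an arc $i\to j$ with label $t$.

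For a set $U$ of arcs, let $\Delta_j$ be the number of arcs of $U$ entering $j$ minus the number leaving $j$. Call $U$ *stable* if $\max_j|\Delta_j|\le2D-3$ and every arc $i\to j$ with label $t$ satisfies

$$t+s(\Delta_j-\Delta_i)\ \begin{cases}\le1,&\text{if the arc is in }U,\\ \ge-1,&\text{otherwise}.\end{cases} \tag{5}$$

Let $Y$ be the number of stable sets. The empty set is stable, so $Y\ge1$. The value of $Y$ depends only on the numbers of labels in the intervals cut out by the points $\pm1+s\mathbb Z$. It is thus a function of finitely many independent Poisson variables.

**Proposition 2:** Under (A1) and (A2),

$$\Pr\{Z\ge1\}\to\Pi:=\kappa\,E[1/Y],\qquad \Pr\{Z=m\}\to\frac{\kappa}{m}\Pr\{Y=m\}\quad(m\ge1). \tag{6}$$

Conditional on $Z\ge1$, let $\mathbf n$ be the occupancy of an equilibrium selected by any rule. Then

$$\mathbf z:=\frac{\mathbf n-(K/D)\mathbf 1}{\sqrt K}\ \Rightarrow\ \mathcal N\Big(\mathbf 0,\ \frac1{DJ^2}\Big(\mathbf I-\frac1D\mathbf 1\mathbf 1^{\mathsf T}\Big)\Big). \tag{7}$$

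*Proof:* Define the *planted law* $\hat P$ as follows. Choose an assignment $\mathbf a$ with probability proportional to the probability that it is an equilibrium. Then draw the gains conditional on $\mathbf a$ being an equilibrium. For any bounded function $\psi$ of the gains and the assignment,

$$E\Big[\sum_{\mathbf a\text{ an equilibrium}}\psi\Big]=E[Z]\,\hat E[\psi]. \tag{8}$$

The following two lemmas are proved in Appendices I and II.

*Lemma 1:* $E[Z]\to\kappa$. Under $\hat P$, the vector $\mathbf z$ of the planted assignment has the limit (7).

*Lemma 2:* Condition on a given assignment $\mathbf a$ being an equilibrium. Uniformly over assignments with $\mathbf z$ in a bounded set:

1. The point sets $\{t_{kj}:a_k=i\}$, $i\ne j$, converge to independent Poisson processes of rate $\lambda$ on $[-1,\infty)$, in the sense of joint counts in bounded intervals.
2. $Z$ converges in distribution to $Y$.

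By Lemma 1, $\mathbf z$ is tight under $\hat P$. By Lemma 2, $(\mathbf z,Z)$ therefore converges under $\hat P$ to the Gaussian vector in (7) paired with an independent copy of $Y$. Taking $\psi=1/Z$ and $\psi=\mathbb 1\{Z=m\}/m$ in (8) proves (6).

Next take $\psi=\chi(\mathbf z)/Z$ with $\chi$ bounded and continuous. Since $\Pi>0$, this proves (7) for a uniformly selected equilibrium. By Proposition 1, any other selection changes $\mathbf z$ by $O(K^{-1/2})$. □

If $\rho=0$, then $Y=\kappa=1$. If $\rho>0$, then with positive probability there are two opposite arcs with labels in $[-1,1]$. They form a stable set, so $\Pr\{Y\ge2\}>0$. This gives the following.

**Corollary 1:** Under (A1) and (A2), the probability that the game has exactly one Nash equilibrium tends to one if and only if $\rho=0$.

We now evaluate the limits. Let $F_D(x)=\sum x^{|\mathcal F|}$, summed over the edge sets $\mathcal F$ of forests on $\{1,\dots,D\}$. Let $A_D(x)$ be the corresponding sum over the arc sets of acyclic digraphs. For example,

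$$F_2=1+x,\qquad F_3=1+3x+3x^2,\qquad F_4=1+6x+15x^2+16x^3,$$

and $A_2=1+2x$, $A_3=1+6x+12x^2+6x^3$. We use two known counting results.

- The number of distinct outdegree vectors of the orientations of a finite loopless multigraph equals the number of its acyclic edge sets [9], [10].
- There are $\binom{D-1}{m}D^m$ forests on $D$ labeled vertices with $m$ edges and one chosen root in each component [14].

**Proposition 3:** Assume (A1) and (A2).

(a) The limiting existence probability satisfies

$$\Big(\frac{1+D\lambda}{J}\Big)^{D-1}\le\Pi\le\frac{F_D(2\lambda)}{J^{D-1}}. \tag{9}$$

(b) If $D=2$ or $\rho\ge1/2$, then

$$\Pi=\frac{F_D(2\lambda)}{J^{D-1}},\qquad \lim\Pr\{Z=1\}=\frac{e^{-D(D-1)\lambda}A_D(e^{2\lambda}-1)}{J^{D-1}}. \tag{10}$$

(c) If $D\ge3$ and $0<\rho<1/2$, the upper bound in (9) is strict.

(d) For fixed $D$ and $g$, $\;1-\Pi=(D-1)\eta\rho^2+O(\rho^3)$ as $\rho\to0$.

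*Proof:* The case $\rho=0$ is immediate, so let $\rho>0$.

*Upper bound.* Let $B\le Y$ be the number of stable sets with $\boldsymbol\Delta=\mathbf 0$. These are the sets of arcs with labels in $[-1,1]$ that have equal indegree and outdegree at each carrier.

Let $H$ be the undirected multigraph formed by all arcs with labels in $[-1,1]$. Its edge multiplicities $m_e$ are independent Poisson variables of mean $4\lambda$. Given $H$, the orientation is uniform.

Reversing a set of arcs preserves all outdegrees exactly when $\boldsymbol\Delta=\mathbf 0$. Thus $B$ is the number of orientations of $H$ with the same outdegree vector as the actual one. The sum of $1/B$ over all orientations is then the number of outdegree vectors. By the first counting result,

$$E[1/B\mid H]=2^{-\sum_e m_e}\sum_{\mathcal F}\prod_{e\in\mathcal F}m_e .$$

Since $E[2^{-m_e}]=e^{-2\lambda}$ and $E[m_e2^{-m_e}]=2\lambda e^{-2\lambda}$, we get $E[1/B]=e^{-D(D-1)\lambda}F_D(2\lambda)$. The upper bound follows from $1/Y\le1/B$.

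*Lower bound.* In the finite game, call an equilibrium assignment *supported* if some $\mathbf u\in[0,1]^D$ satisfies $t_{kj}\ge u_{a_k}-u_j$ for all $k$ and $j\ne a_k$. In that case each user's carrier maximizes $\ln h_{kj}-v_j$, where

$$v_j=\phi(n_j)+\epsilon u_j\in[\phi(n_j),\phi(n_j+1)].$$

Put $\Phi(n)=\sum_{m=1}^n\phi(m)$ and $\Psi(\mathbf a)=\sum_k\ln h_{ka_k}-\sum_j\Phi(n_j)$. For a supported $\mathbf a$ and any $\mathbf a'$,

$$\Psi(\mathbf a')-\Psi(\mathbf a)\le\sum_j\big[v_j(n'_j-n_j)-\Phi(n'_j)+\Phi(n_j)\big]\le0 .$$

The maximizer of $\Psi$ is almost surely unique, so at most one equilibrium is supported. By (8),

$$\Pr\{Z\ge1\}\ge E[Z]\,\hat P\{\mathbf a\text{ is supported}\}. \tag{11}$$

Let $\tau_{ij}=\min\{t_{kj}:a_k=i\}$. By Lemmas 1 and 2, these converge under $\hat P$ to independent variables with $\Pr\{\tau_{ij}>t\}=e^{-\lambda(t+1)}$ for $t\ge-1$. Being supported means that the system

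$$u_i-u_j\le\tau_{ij}\quad(i\ne j),\qquad \mathbf u\in[0,1]^D \tag{12}$$

is solvable. The set of such $\boldsymbol\tau$ is convex, so its boundary has measure zero. We may therefore pass to the limiting variables.

Take a rooted forest with $m$ edges, directed away from the roots. Define $\mathbf u$ by $u_i=0$ at the roots and $u_i-u_j=\tau_{ij}$ on each forest arc $i\to j$. Consider the event that all non-root coordinates lie in $(0,1)$ and $u_i-u_j<\tau_{ij}$ for every other ordered pair.

On this event, induction from the roots shows that $\mathbf u$ is the coordinatewise least solution of (12). The forest is the set of pairs for which $u_i-u_j=\tau_{ij}$. The events of different rooted forests are therefore disjoint.

The change of variables from the forest's $\tau_{ij}$ to the non-root $u_j$ has Jacobian of absolute value one. So the event has probability

$$\int_{(0,1)^m}\lambda^m\prod_{i\ne j}e^{-\lambda(u_i-u_j+1)}\,d\mathbf u=\lambda^me^{-D(D-1)\lambda}.$$

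By the second counting result, these probabilities sum to $(1+D\lambda)^{D-1}e^{-D(D-1)\lambda}$. Substitution in (11) completes (a).

*Part (b).* Suppose a stable set has $\boldsymbol\Delta\ne\mathbf 0$. It contains an arc $i\to j$ with $\Delta_i\le0<\Delta_j$. If $D=2$, then $\Delta_j-\Delta_i\ge2$. If $\rho\ge1/2$, then $s\ge2$. In both cases (5) forces the label to equal $-1$, which has probability zero. Hence $Y=B$ almost surely, and the upper bound is attained.

Also, $B=1$ exactly when the arcs with labels in $[-1,1]$ contain no directed cycle. Each ordered pair independently carries such an arc with probability $1-e^{-2\lambda}$. Thus $\Pr\{B=1\}=e^{-2D(D-1)\lambda}A_D(e^{2\lambda}-1)$, and (6) gives (10).

*Part (c).* Let $\rho<1/2$, so that $s<2$. Suppose the entire graph is a path $i\to j\to\ell$ on three distinct carriers, with both labels in $(-1,1-s)$. Then $B=1$. The path is itself stable, so $Y\ge2$. Summing over such paths,

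$$\frac{F_D(2\lambda)}{J^{D-1}}-\Pi\ \ge\ \frac\kappa2\,D(D-1)(D-2)\,\lambda^2(2-s)^2e^{-D(D-1)\lambda(T+1)}. \tag{13}$$

This is positive for $D\ge3$.

*Part (d).* Any two edges of a simple graph form a forest. Expanding to second order gives

$$F_D(2\lambda)-(1+D\lambda)^{D-1}=\tfrac12D(D-1)(D-2)\lambda^2+O(\lambda^3).$$

The right side of (13) has the same expansion, and $J=1+O(\rho)$. Hence $\Pi$ exceeds the lower bound in (9) by $O(\rho^3)$. That lower bound equals $\big(1-\eta\rho^2/(1-\rho+\eta\rho)\big)^{D-1}$, which proves (d). □

## V. Special Case of Two Carriers

For $D=2$ and Rayleigh fading, we have $\eta=1$, $\lambda=\rho/2$ and $J=1/(1-\rho)$.

**Corollary 2:** For two carriers with i.i.d. Rayleigh fading, under (A2),

$$\Pr\{Z=0\}\to\rho^2,\qquad \Pr\{Z=1\}\to(1-\rho)(2-e^{-\rho}).$$

Given that an equilibrium exists, $(n_1-K/2)/\sqrt K\Rightarrow\mathcal N(0,(1-\rho)^2/4)$.

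The binomial approximation of [3] corresponds to variance $1/4$ on this scale. Interference thus reduces the standard deviation by the factor $1-\rho$.

For two carriers there is also an exact formula. Let $P_{X_1}(m)$ be the probability that some equilibrium has $m$ users on the first carrier.

**Proposition 4:** Let $D=2$, $K\ge2$ and $N>0$, with i.i.d. Rayleigh fading. For $0\le m\le K$ with $\max(m,K-m)<c$, put $r_m=\Theta_m/\Theta_{K-m}$. Then

$$P_{X_1}(m)=\Pr\Big\{\mathrm{Bin}\Big(K,\frac1{1+\Theta_0r_m}\Big)\ge m\Big\}-\Pr\Big\{\mathrm{Bin}\Big(K,\frac{\Theta_0}{\Theta_0+r_m}\Big)\ge m+1\Big\}.$$

For all other $m$, $P_{X_1}(m)=0$. Moreover, $\Pr\{Z\ge1\}=\sum_mP_{X_1}(m)$.

*Proof:* Fix the occupancy $(m,K-m)$. By (3), user $k$ may be placed on the first carrier if $h_{k1}/h_{k2}\ge\Theta_0r_m$. It must be placed there if $h_{k1}/h_{k2}>r_m/\Theta_0$.

Let $V$ and $V'$ count the users meeting these two conditions, so that $V'\le V$. An equilibrium with this occupancy exists exactly when $V'\le m\le V$. This event has probability $\Pr\{V\ge m\}-\Pr\{V'\ge m+1\}$. The formula follows from $\Pr\{h_{k1}/h_{k2}>r\}=1/(1+r)$. By Proposition 1, the events for different $m$ are disjoint. □

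For $K=2$ and $N>\gamma^*$, this reduces to [3, Prop. 3].

## VI. Algorithms for Reaching an Equilibrium

In the best-response multi-carrier power-control (BMP) algorithm of [3], the users update in a fixed cyclic order. Each moves to its best carrier and sets its SINR to $\gamma^*$. We show that convergence can fail at every size with $K,D\ge2$ other than those treated in [3].

**Proposition 5:** Let $K\ge3$, $D\ge2$ and $(K,D)\ne(3,2)$. For every sufficiently large $N$, there is a nonempty open set of channel gains for which a Nash equilibrium exists, but the BMP algorithm cycles forever from suitable initial powers.

The proof is in Appendix III. When the number of carriers is unrestricted, there is also a computational obstacle that applies to any algorithm.

**Proposition 6:** Given $K$, $D$, a rational $\beta$ and rational gains, deciding whether the game has a Nash equilibrium is NP-complete. This holds even for $\beta=1/(2K)$, where all users could share one carrier.

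The proof is in Appendix IV. For a different problem, that of envy-free and top-fair congested assignment, an NP-completeness result of Chen et al. is reported in [13].

## VII. Numerical Results

The table gives the limiting existence probability $\Pi$ for Rayleigh fading. The entries are evaluations of (4), (9) and (10). Intervals appear where only (9) applies.

| | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|
| $\rho=1/4$ | 0.938 | [0.858, 0.875] | [0.775, 0.821] |
| $\rho=1/2$ | 0.750 | 0.547 | 0.402 |
| $\rho=3/4$ | 0.438 | 0.179 | 0.074 |

The thirty-user experiment in [3] has $DN=256$ and $\gamma^*=6.4$, which is a load of $3/4$. At this load, most large systems with two, three or four carriers have no equilibrium.

## VIII. Conclusion

We have determined the large-system law of the number of Nash equilibria and of the carrier occupancies for the matched filter, assuming unlimited power, a fixed number of carriers and the i.i.d. fading model (A1). The probabilities of existence and uniqueness have closed-form limits for two carriers, and for any number of carriers at or above half load. We have also shown that the existence of an equilibrium does not ensure convergence of the BMP algorithm. Binding power limits, multiuser detectors and a closed form below half load for $D\ge3$ are not addressed here.

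## Appendix I: Proof of Lemma 1

Put $w=\eta/D^2$, so that $K\epsilon\to D\rho$ and $K\epsilon w\to\lambda$. For $\mathbf y\in\mathbb R^D$, let

$$Q_\ell(\mathbf y)=\int g(x)\prod_{i\ne\ell}G(x+y_i-y_\ell)\,dx .$$

This is the probability that $\ell$ maximizes $x_{ki}-y_i$ over $i$. Hence $\sum_\ell Q_\ell=1$ and $Q_\ell(\mathbf 0)=1/D$. By dominated convergence, $Q_\ell$ has a bounded continuous gradient. At the origin, $\partial_iQ_\ell=w$ for $i\ne\ell$, and $\partial_\ell Q_\ell=-(D-1)w$.

For an occupancy with all $n_i<c$, set

$$y_i=\phi(n_i)-\phi(K/D),\qquad q_\ell=Q_\ell(\mathbf y-\epsilon\mathbf e_\ell),\qquad S=\sum_\ell q_\ell,\qquad \bar{\mathbf q}=\mathbf q/S .$$

A user placed on carrier $\ell$ satisfies (3) with probability $q_\ell$. The expected number of equilibria with occupancy $\mathbf n$ is therefore

$$W(\mathbf n)=K!\prod_\ell\frac{q_\ell^{n_\ell}}{n_\ell!}=S^K\,M(\mathbf n)\,e^{-K\,\mathrm{KL}(\mathbf n/K\,\|\,\bar{\mathbf q})}, \tag{14}$$

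where $M(\mathbf n)=K!\prod_\ell(n_\ell/K)^{n_\ell}/n_\ell!\le1$ and KL is relative entropy.

*Bounded $\mathbf z$.* All estimates here are uniform on bounded sets of $\mathbf z$. Since $\phi'(m)=1/(c-m)$, we have $y_\ell=(D\rho sz_\ell+o(1))/\sqrt K$. Using $\sum_\ell z_\ell=0$ and $D^2w\rho s=J-1$, we obtain

$$Q_\ell(\mathbf y)=\frac1D-\frac{(J-1)z_\ell+o(1)}{\sqrt K},\qquad q_\ell=Q_\ell(\mathbf y)+\epsilon\big((D-1)w+o(1)\big).$$

Because $\sum_\ell Q_\ell(\mathbf y)=1$ exactly, $S^K\to e^{D(D-1)\lambda}$. Also $n_\ell/K-\bar q_\ell=(Jz_\ell+o(1))/\sqrt K$. Stirling's formula and the quadratic expansion of KL give

$$W(\mathbf n)=(1+o(1))\,e^{D(D-1)\lambda}\,\frac{D^{D/2}}{(2\pi K)^{(D-1)/2}}\,e^{-DJ^2\|\mathbf z\|^2/2}. \tag{15}$$

*Tails.* The gradient bound gives $1\le S\le1+O(\epsilon)$ for all $\mathbf n$, so $S^K$ is uniformly bounded.

Let $\ell$ be a carrier of largest occupancy. Then $y_\ell\ge y_i$ for all $i$. Comparing the integrands factor by factor gives $q_\ell\le q_i$, and so $\bar q_\ell\le1/D$. Since $\sum_i z_i=0$, we also have $z_\ell\ge\|\mathbf z\|/D$. By Pinsker's inequality,

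$$K\,\mathrm{KL}(\mathbf n/K\,\|\,\bar{\mathbf q})\ge2K(n_\ell/K-\bar q_\ell)^2\ge2\|\mathbf z\|^2/D^2 .$$

If all $n_i\ge K/(2D)$, Stirling's formula now gives $W(\mathbf n)\le CK^{-(D-1)/2}e^{-2\|\mathbf z\|^2/D^2}$ for a constant $C$. The remaining occupancies have $\|\mathbf z\|^2\ge K/(4D^2)$. Together they contribute at most $C(K+1)^De^{-K/(2D^4)}$, which tends to zero.

*Summation.* The vectors $\mathbf z$ lie on a translated lattice in the hyperplane $\sum_i z_i=0$, with cell volume $\sqrt D\,K^{-(D-1)/2}$. The tail bounds justify passing from (15) to an integral over this hyperplane:

$$E[Z]\to e^{D(D-1)\lambda}\Big(\frac D{2\pi}\Big)^{(D-1)/2}\int e^{-DJ^2\|\mathbf z\|^2/2}\,d\mathbf z=\kappa .$$

Under $\hat P$, the occupancy has distribution $W(\mathbf n)/E[Z]$. The same summation with a bounded continuous test function gives the Gaussian limit. □

## Appendix II: Proof of Lemma 2

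We keep the notation of Appendix I. Conditioning on (3) leaves the users independent. If $a_k=i$, the conditional density of $t_{kj}$ at $t\ge-1$ is

$$\frac\epsilon{q_i}\int g(x)\,g(x+y_j-y_i-\epsilon t)\prod_{m\ne i,j}G(x+y_m-y_i+\epsilon)\,dx .$$

For bounded $\mathbf z$ and $t$, this is $\epsilon(Dw+o(1))$, uniformly. Multiplied by $n_i$, it tends to $\lambda$.

Since $g$ is bounded and $q_i\to1/D$, a given user has two margins in a fixed bounded interval with probability $O(\epsilon^2)$. As $K\epsilon^2\to0$, with probability tending to one no user does. The Poisson limit of the multinomial distribution now proves the first assertion.

For the second assertion, we may assume that no user has two margins in $[-1,T]$. For every margin $t_{kj}\le T$, draw an arc $a_k\to j$ with that label.

By Proposition 1, every equilibrium has occupancy $\mathbf n+\boldsymbol\Delta$ with $\max_j|\Delta_j|\le2D-3$. For large $K$, all such occupancies are below $c$. Put $\delta_j=\phi(n_j+\Delta_j)-\phi(n_j)$, $t'_{ka_k}=0$, and

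$$t'_{kj}=t_{kj}+\frac{\delta_j-\delta_{a_k}}\epsilon=t_{kj}+s(\Delta_j-\Delta_{a_k})+o(1)\qquad(j\ne a_k).$$

The error term is deterministic and uniform. At the new occupancy, user $k$ satisfies the equilibrium condition on carrier $m$ exactly when $t'_{km}\le1+\min_jt'_{kj}$.

If $t_{kj}>T$, then $t'_{kj}>6s-o(1)>1$. Such a carrier cannot be used by $k$ and does not affect the minimum. A user with no arc must therefore stay on $a_k$, and it satisfies the condition there. A user with an arc to $j$ may stay exactly when $t'_{kj}\ge-1$. It may move to $j$ exactly when $t'_{kj}\le1$, and it has no other option.

Thus the equilibria correspond one-to-one to the sets of arcs that are stable once (5) is perturbed by the $o(1)$ terms. These terms matter only if some label lies within $o(1)$ of $\pm1+s\mathbb Z$. By the density estimate, this has probability $o(1)$.

With probability tending to one, then, $Z$ is the same function of finitely many interval counts as $Y$ is. The first assertion completes the proof. □

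## Appendix III: Proof of Proposition 5

Let $b_k$ be the received power of user $k$ divided by $N\sigma^2$. An updating user sees on carrier $\ell$ the level $I_\ell=1+\sum b_j$, summed over the other users there. It chooses the carrier maximizing $h_{k\ell}/I_\ell$ and sets $b_k=\beta I_\ell$.

All gains not specified below equal $1/10$. For small $\beta$, such carriers are never best responses in the states considered. Every comparison below is strict, so the constructions persist under small changes of the gains.

### A. Three users and at least three carriers

Let $S_m=1+\beta+\dots+\beta^m$. Take

$$h_{11}=h_{33}=1+\beta/2,\qquad h_{21}=S_2,\qquad h_{13}=h_{22}=h_{32}=1 .$$

By (2), placing users 1, 2, 3 on carriers 3, 1, 2 is an equilibrium. Starting from zero powers, the algorithm proceeds as follows.

1. In the first round, users 1 and 2 choose carrier 1, with $b_1=\beta$ and $b_2=\beta S_1$. User 3 chooses carrier 3, with $b_3=\beta$.
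2. In the second round, user 1 stays, because $(1+\beta/2)/S_2>1/S_1$, and sets $b_1=\beta S_2$. User 2 sees the level $S_3>S_2$ and moves to carrier 2. User 3 stays.
3. In the third round, user 1 resets $b_1=\beta$. User 2 returns to carrier 1 with $b_2=\beta S_1$. User 3 stays.

The state after the third round equals the state after the first, so the algorithm cycles.

### B. At least four users

Take $L=K-4$ *static* users with gain 1 on carrier 1. Take four *mobile* users with gains $(r,1)$ on carriers 1 and 2, where each has its own $r$, chosen below. In the cyclic order, distribute the static users among the four gaps between mobile users so that the gap sizes differ by at most one.

Number the mobile updates by $t\in\mathbb Z$, so that update $t$ is made by mobile user $t\bmod4$. Prescribe carrier 1 for $t\equiv0,1,2\pmod 6$ and carrier 2 for $t\equiv3,4,5\pmod6$. Prescribe carrier 1 for the static users. This schedule repeats every three rounds.

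For $(K-1)\beta<1$, the linear equations for the powers over one period define a contraction. They have a unique solution, and it is positive. At each update it has the form

$$b=\beta+\mu\beta^2+O(\beta^3),$$

where $\mu$ is the number of other users on the chosen carrier at that moment. We now choose the gains so that the prescribed choices are best responses.

A mobile user chooses carrier 1 when $r>R_t:=I_1/I_2$. Counting the carriers chosen in the preceding three mobile updates gives

$$R_t=1+(L+d_t)\beta+O(\beta^2),\qquad d_t=-3,-1,1,3,1,-1\quad\text{for }t\equiv0,\dots,5 .$$

In each period, an even mobile user meets the residues $0,2,4$ once each, and an odd one meets $1,3,5$. For a fixed user, write $R_{(i)}$ for its ratio at residue $i$. We claim that $R_{(2)}<R_{(4)}$ for each even user and $R_{(1)}<R_{(5)}$ for each odd user.

In each pair, the numbers of other users on the two carriers agree. Up to $O(\beta^3)$, the difference of the ratios is therefore $\beta^2$ times the difference of

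$$\Sigma=\sum_{\text{others on carrier 1}}\mu\ -\sum_{\text{others on carrier 2}}\mu,$$

where each $\mu$ is taken at that user's latest update.

The mobile updates with residues $0,\dots,5$ have $\mu=L,L+1,L+2,0,1,2$. Their contribution to $\Sigma$ is $2L-1$ at residue 2 and $2L+3$ at residue 4. It is $L-3$ at residue 1 and $L+1$ at residue 5. Both differences equal 4.

A static user updating between mobile updates $t$ and $t+1$ has $\mu=L-1+\nu_t$, where $\nu_t=1,2,3,3,2,1$ for $t\equiv0,\dots,5$. For the user making update $t$, let $L_j$ be the size of the gap following update $t-j$. For $j=1,2,3,4$, both $\nu_{4-j}-\nu_{2-j}$ and $\nu_{5-j}-\nu_{1-j}$ take the values $1,2,1,-1$. The total difference in $\Sigma$ is thus

$$4+L_1+2L_2+L_3-L_4\ge3 .$$

This proves the claim for small $\beta$.

Choose $r\in(R_{(2)},R_{(4)})$ for each even user and $r\in(R_{(1)},R_{(5)})$ for each odd user. Then $r=1+(L+1)\beta+O(\beta^2)$ and $r=1+(L-1)\beta+O(\beta^2)$, respectively. The choices at residues 0 and 3 are therefore also best responses, and the schedule is a cycle of the algorithm.

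Finally, place the static and even users on carrier 1 and the odd users on carrier 2, all at SINR $\gamma^*$. An even user sees the ratio $1+(L-1)\beta+O(\beta^2)$, which is below its $r$. An odd user sees $1+(L+1)\beta+O(\beta^2)$, which is above its $r$. This is a Nash equilibrium. □

## Appendix IV: Proof of Proposition 6

The sets of carriers used by the users form a certificate that can be checked through (2). So the problem is in NP.

For hardness we reduce from 3-SAT. Create one carrier for each variable, one for each literal, and three for each clause. Create the following users, with the *listed* gains shown.

- For each literal, an *anchor* with gain 1 on the literal's carrier.
- For each literal, a *selector* with gain $1+\beta/2$ on the literal's carrier and gain 1 on its variable's carrier.
- For each occurrence of a literal in a clause, a *checker*. Its gains are $1$, $1+\beta/3$ and $1+2\beta/3$ on the clause's first, second and third carriers, and $1+\beta+\beta^2$ on the literal's carrier.

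All other gains are $1/10$. Set $\sigma^2=1$ and $\beta=1/(2K)\le1/8$.

Since $(1+\beta)\Theta_K<4$, an unlisted carrier is never a best response in (2). Each user's listed gains are distinct and lie in $[1,\Theta_2)$. On the other hand, $\Theta_m/\Theta_{m'}\ge\Theta_2$ for $m>m'\ge1$. Hence no user transmits on two carriers at equilibrium. Furthermore:

(∗) A user that shares its carrier has effective gain below 1. At equilibrium, none of its listed carriers can therefore be empty.

Suppose an equilibrium exists. Each anchor is on its literal's carrier. If a clause carrier were empty, some checker of that clause would share a carrier with an anchor or with another checker, contrary to (∗). So the three checkers occupy the three clause carriers.

The checker on the first carrier has effective gain 1. If its literal's carrier held only the anchor, that carrier would offer $(1+\beta+\beta^2)/(1+\beta)>1$. The literal's selector must therefore be there too. By (∗), the two selectors of a variable are not both on literal carriers. Thus we can consistently make true every literal whose selector is on its literal carrier, and this satisfies every clause.

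Conversely, take a satisfying truth assignment. Put the anchors and the selectors of true literals on their literal carriers. Put the other selectors on their variable carriers. In each clause, put a checker of a true literal on the first carrier, and the other two checkers on the remaining two. Each user is then at a best response:

- An anchor has only one listed carrier.
- The selector of a true literal has $(1+\beta/2)(1-\beta)>1/(1+\beta)$.
- The selector of a false literal has $1>(1+\beta/2)/(1+\beta)$.
- A checker is offered less than 1 on the other clause carriers.
- The checker on the first carrier is offered $(1+\beta+\beta^2)(1-\beta)/(1+\beta)<1$ on its literal's carrier.
- The other checkers are offered at most $1+\beta^2/(1+\beta)<1+\beta/3$ on theirs.

Hence a Nash equilibrium exists. □
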